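# A Nearly Logarithmic Factor in the Minimal Dispersion on the High-Dimensional Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge16$, $n\ge 16d$ and $K=\min\{d,n/d\}$. We prove that any $n$ points in the $d$-dimensional torus miss a periodic axis-parallel box of volume at least $c\,\frac dn\,\frac{\log K}{(\log\log K)^4}$, where $c>0$ is an absolute constant. This improves Ullrich's lower bound $d/n$ whenever $K$ is large. It follows that Rudolf's $\delta$-cover bound $\frac{4d}{n}\log(2n)$ is optimal up to a factor $O((\log\log d)^4)$ when $d^{1+\alpha}\le n\le d^{\beta}$ with $\alpha,\beta>0$ fixed. The gain is already present for $n$ linear in $d$: for small $\varepsilon$ and every $d\ge1/\varepsilon$, dispersion $\varepsilon$ requires $d\varepsilon^{-1}(\log\varepsilon^{-1})^{1-o(1)}$ points.

## 1 Introduction and Main Results

Let $P\subset[0,1]^d$ be finite and let $\mathcal B$ be a family of measurable test sets. Following Rote and Tichy [14], the *dispersion* of $P$ is

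$$\operatorname{disp}(P,\mathcal B)=\sup\{\lambda_d(B)\mid B\in\mathcal B,\ B\cap P=\emptyset\},$$

where $\lambda_d$ is the Lebesgue measure. Its infimum over all sets of $n$ points is the *minimal dispersion* $\operatorname{disp}_{\mathcal B}(n,d)$, with inverse

$$N_{\mathcal B}(\varepsilon,d)=\min\{n\mid \operatorname{disp}_{\mathcal B}(n,d)\le\varepsilon\}.$$

We study the family $\mathcal B_{\rm per}$ of *periodic boxes*. These are the products of $d$ sets, each of the form $(a,b)$ with $a<b$ or $[0,1]\setminus[b,a]$ with $b\le a$.

Rudolf [15] showed that $\operatorname{disp}_{\mathcal B}(n,d)\le n^{-1}\log|\Gamma_\delta|+\delta$ for every $\delta$-cover $\Gamma_\delta$ of $\mathcal B$. His application to the torus gives, for $n\ge2$,

$$\operatorname{disp}_{\mathcal B_{\rm per}}(n,d)\le\frac{4d}{n}\log(2n).\tag{1}$$

After work of Litvak [9] and of Litvak and Livshyts [10], Arman and Litvak [2, Theorem 2.1] proved that, for $d\ge2$ and $n\ge4d$,

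$$\operatorname{disp}_{\mathcal B_{\rm per}}(n,d)\le C\,\frac dn\Big(\log d+\log\log\frac nd\Big).\tag{2}$$

For $n$ polynomial in $d$, which is the range relevant to tractability, (1) and (2) have the same order. In the other direction, Ullrich [17, Theorem 1] proved for all $n$ and $d$ that

$$\operatorname{disp}_{\mathcal B_{\rm per}}(n,d)\ge\min\{1,d/n\}.\tag{3}$$

To our knowledge this is the best published lower bound. For $d=2$ it is attained by Fibonacci lattices [3].

The logarithm in (1) arises from a union bound for random points, so one might hope to remove it by placing the points with care. We show that for polynomially many points almost all of it is unavoidable. For $K\ge16$ put

$$\varphi(K)=\frac{\log K}{(\log\log K)^4}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d\ge16$ and $n\ge16d$,*

$$\operatorname{disp}_{\mathcal B_{\rm per}}(n,d)\ge c\,\frac dn\,\varphi\big(\min\{d,n/d\}\big).$$

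The theorem does not need $n$ to grow quickly with $d$. The gain over (3) is unbounded as soon as $d$ and $n/d$ both tend to infinity, however slowly. In combination with (2), it determines the minimal dispersion up to iterated logarithms in a wide range.

**Corollary 1.** *Let $0<\alpha\le1$, $d^\alpha\ge16$ and $d^{1+\alpha}\le n\le e^d$. Then, with absolute constants $c,C>0$,*

$$\frac{c\,\alpha}{(\log\log d)^4}\cdot\frac{d\log d}{n}\le\operatorname{disp}_{\mathcal B_{\rm per}}(n,d)\le C\,\frac{d\log d}{n}.$$

*In particular, if also $n\le d^\beta$, then (1) is optimal up to a factor $O(\beta\alpha^{-1}(\log\log d)^4)$.*

In terms of the inverse we obtain the following.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for $d\ge16$ and $0<\varepsilon\le1/16$,*

$$N_{\mathcal B_{\rm per}}(\varepsilon,d)\ge c\,\frac d\varepsilon\,\varphi\big(\min\{d,\varepsilon^{-1}\}\big).$$

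*In particular, no estimate $N_{\mathcal B_{\rm per}}(\varepsilon,d)\le Cd\varepsilon^{-1}(\log\varepsilon^{-1})^a$ with $a<1$ holds uniformly in this range.*

For ordinary boxes in the cube the situation is different, since there $O(d\varepsilon^{-1}\log\log(8/\varepsilon))$ points suffice [2]. We refer to Bukh and Chao [4] and Wengiel [18] for that problem, about which we make no claim.

The order $d\log d$ has appeared in related questions. Gillibert, Lachmann and Müllner [6] showed that the VC-dimension of $\mathcal B_{\rm per}$ is asymptotic to $d\log_2d$, contrary to a conjecture in [15]. Bukh, Gao, Liu, Pikhurko and Sun [5] showed that random translates of a convex body need density of order $d\log d$ to cover space. Hinrichs, Krieg, Kunsch and Rudolf [7] pointed out the gap between $d$ and $d\log d$ for the periodic dispersion of random points. These works concern special or random configurations, whereas Theorem 1 applies to every configuration.

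The proof views the complement of a periodic box as a union of slabs, one in each direction. We therefore have to cover $P$ by slabs of small total width. Two operations reduce the number of points.

- We can delete many thin random slabs. If few pairs of points share slabs in many directions, some other slabs keep unusually many points by chance, and these complete the cover.
- We can restrict one coordinate to a short arc. This keeps points with many common slabs together, which makes them cheap to cover.

An arbitrary set may mix both types of behavior. The main idea is to divide the available volume between the two operations at random. Each point then benefits from one of them, unless the division falls near a critical value belonging to that point.

Several ingredients are borrowed. Removing one point per coordinate at no cost is Ullrich's argument [17]. Boxes with one short side and many nearly full sides were used on the cube by Trödler, Volec and Vybíral [16], and with random choices by Wengiel [18]. The reduction to fewer points by slicing is as in [1]. Our use of fractional covers with small codegrees is inspired by Rödl [12] and Kahn [8], and the weighted second moment is familiar from percolation [11]. Covering at random and treating the remainder separately goes back to Rogers [13].

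Section 2 contains the proofs, which use no earlier results on dispersion apart from (2) and (3). Section 3 concludes.

## 2 Auxiliary Results, Proofs and Remarks

We identify $0$ with $1$ and write $\mathbb T=\mathbb R/\mathbb Z$. From now on a *box* is a product of arcs of $\mathbb T$, which may be open, half-open or the whole circle. Every such box contains a member of $\mathcal B_{\rm per}$ of the same volume. Theorem 1 will follow from the next statement.

**Proposition 1.** *There are absolute constants $c_0\in(0,1]$ and $L_0$ with the following property. Let $L\ge L_0$ be an integer, let $d\ge e^{2L}$ be a multiple of $L^4$, and let $P\subset\mathbb T^d$ satisfy*

$$|P|\le t\,d\,e^{L},\qquad t=\frac{c_0L}{(\log L)^4}.$$

*Then some box of volume at least $e^{-L-7}$ misses $P$.*

Until the end of its proof, $L$ is sufficiently large. The symbols $o(1)$ and $O(\cdot)$ refer to $L\to\infty$ and are uniform in $d$, $P$ and $c_0\le1$. Put

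$$\ell=\log L,\qquad Q=d/L^4,\qquad \sigma=16\ell,\qquad p=e^{-\sigma}=L^{-16},\qquad\rho=1/256 .$$

A *wide slab* of direction $k$ is a set $\{x\mid x_k\in[m/Q,(m+1)/Q)\}$ with integer $m$. A *narrow slab* is defined in the same way with $d$ in place of $Q$. Each narrow slab lies in a wide slab of the same direction. Define

$$\theta(x,y)=\frac1d\,\#\{\text{wide slabs containing both $x$ and $y$}\},\qquad \theta^*=\theta\cdot\mathbf 1_{\{\theta\ge e^{-L}\}}.$$

We call $x$ and $y$ *twins* if $\theta(x,y)\ge1-\rho$. Every point is its own twin.

We use the following independent random objects. Every wide slab carries a clock that rings at the times of a Poisson process of rate $1/d$. Further, $s$ is uniform in $[0,L/2]$, $j$ is uniform in $\{1,\dots,d\}$, and $i$ is uniform in $\{0,\dots,Q-1\}$. Let $J$ be the arc $[i/Q,i/Q+q)$, where $q=\lfloor Qe^{s+\sigma-L}\rfloor/Q$. Then $s+\sigma\le L$ and

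$$\tfrac12e^{s+\sigma-L}\le q\le e^{s+\sigma-L}.\tag{4}$$

A point is *alive at time $v$* if no wide slab containing it has rung in $[0,v]$. For fixed $v$ this has probability $e^{-v}$. Set

$$S_0=\{x\in P\mid x_j\in J,\ x\text{ alive at time }s\},\qquad S=\{x\in S_0\mid x\text{ alive at time }s+\sigma\}.$$

Let $U$ consist of $j$ and all directions in which a clock rings during $[0,L]$. Define $U_0\subseteq U$ in the same way with $[0,s]$. Directions outside $U$ are called *free*. Each direction has a ring during $[0,L]$ with probability at most $LQ/d=L^{-3}$, independently of the others.

The first lemma shows that $S$ is essentially the intersection of $P$ with a box.

**Lemma 1.** *With probability $1-o(1)$ the following hold.*

*(a) $|U|\le d/L^2$ and $|S|\le Ld/\ell$.*

*(b) Any $x,y\in P$ share a wide slab in at least $d\,\theta^*(x,y)/2$ free directions.*

*(c) Some box $B_0$ of volume at least $e^{-L-3}$, with side $\mathbb T$ in every free direction, contains at most $d/100$ points of $P\setminus S$.*

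*Proof.* We have $\mathbb E|U|\le1+d/L^3$ and, by (4), $\mathbb E|S|\le e^{-L}|P|\le td$. Markov's inequality gives (a).

For (b), suppose that $m=d\,\theta(x,y)\ge de^{-L}\ge\sqrt d$. The probability that at least $m/3$ of the $m$ shared directions have a ring in $[0,L]$ is at most $2^m(L^{-3})^{m/3}=(2/L)^m$. Otherwise at least $2m/3-1\ge m/2$ of them are free. Since $|P|\le d^2$, a union bound over all pairs gives (b).

For (c), put $v=s+\sigma$. In each direction take the first slab that rings in $[0,v]$, if there is one, and delete these slabs from $\{x\mid x_j\in J\}$. Call the resulting set $B_0$. It contains $S$. It is a box if direction $j$ has no ring, which holds with probability $1-o(1)$.

Given $s$, the number of rings in $[0,v]$ is Poisson with mean $Qv$. By Chebyshev's inequality it is at most $Q(v+1)$ with probability at least $1-L/Q$. In that case the box has volume at least

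$$q(1-1/Q)^{Q(v+1)}\ge qe^{-v-2}\ge e^{-L-3}.$$

Finally, with $z=v/L^4$, every $x\in P$ satisfies

$$\mathbb P(x\in B_0\mid s)=q\Big(1-\frac{1-e^{-z}}{Q}\Big)^d\le q\,e^{-L^4(z-z^2/2)}\le qe^{-v}(1+L^{-2}).$$

Since $\mathbb P(x\in S\mid s)=qe^{-v}\le e^{-L}$, we get $\mathbb E|(P\cap B_0)\setminus S|\le td/L^2\le d/L$. Markov's inequality completes the proof. ∎

Call $x\in S_0$ *heavy* if

$$\sum_{y\in S_0}\theta^*(x,y)>L^{23}.$$

The next lemma is the central step. It says that almost every point that is not heavy has many directions in which its neighbors, apart from its twins, share few slabs with it.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that the following holds with probability at least $1/2$. We have $|U_0|\le d/L^2$ and $|S_0|\le L^{17}d$, and the points of $S_0$ that are not heavy split into sets $X$ and $V_0$ with $p|X|\le d/\ell$. Moreover, each $x\in V_0$ has a number $r_x\in\{1,2,4,\dots\}$ and a set of directions $G_x$, with $\gamma_x:=|G_x|/d\ge1/(2L)$, such that:*

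*(a) $p^{-r_x}\le e^{L/100}$, and in particular $r_x\le L$.*

*(b) If $y\in S_0$ is not a twin of $x$ and shares a wide slab with $x$ in a direction from $G_x$, then $\theta(x,y)\le L^{26-80r_x}$.*

*(c) $\displaystyle p\sum_{x\in V_0}\frac1{r_x\gamma_x}\le\frac{C_1c_0\,d}{\ell}$.*

*Proof.* Fix $x\in P$. Say that $y$ is *$x$-alive* at time $v$ if no wide slab that contains $y$ but not $x$ has rung in $[0,v]$. Let $\Psi_k(v)$ be the sum of $\theta^*(x,y)$ over all $y\in P$ that are $x$-alive at time $v$, are not twins of $x$, and share the wide slab of direction $k$ with $x$. The function $\Psi_k$ is nonincreasing and right-continuous, and each of its terms disappears at rate $1-\theta(x,y)>\rho$. Hence

$$\tau_k=\min\{v\ge0\mid\Psi_k(v)\le L^{23}\}$$

is an almost surely finite stopping time. For fixed $v$, the strong Markov property gives

$$\mathbb E\big[\Psi_k(v)\,e^{\rho(v-\tau_k)}\,\mathbf 1_{\{\tau_k\le v\}}\big]\le L^{23}.$$

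Call $k$ *slow* if $\tau_k\le s$ and $\Psi_k(s)>L^{26}e^{-\rho(s-\tau_k)}$. As $s$ is independent of the clocks, each $k$ is slow with probability at most $L^{-3}$.

Now put

$$u=s-\tau_j,\qquad H=\{k\mid\tau_k\le\tau_j\},\qquad h=|H|/d,\qquad u_0=80\ell/\rho .$$

Since $j$ is uniform and independent of the $\tau_k$, we have $\mathbb P(h\le z)\le z$ for all $z>0$. Consequently

$$\mathbb E\big[h^{-1}\mathbf 1_{\{h\ge1/L\}}\big]\le1+\ell.$$

Given $j$ and the clocks, $h$ is fixed, while $u$ has density at most $2/L$ and satisfies $u\le L/2$.

Call $x$ *exceptional* if $0\le u<u_0$, or $h<1/L$, or more than $d/(2L)$ directions are slow. Then

$$\mathbb P(x\text{ exceptional})\le\frac{2u_0}L+\frac1L+\frac2{L^2}=O(\ell/L).\tag{5}$$

Call $x$ *ordinary* if $u\ge0$ and $x$ is not exceptional. In that case let $G_x$ be the set of directions in $H$ that are not slow, and let $r_x$ be the largest power of two not exceeding $u/u_0$. Then $\gamma_x\ge h/2\ge1/(2L)$, and

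$$\mathbb E\Big[\frac{\mathbf 1_{\{x\text{ ordinary}\}}}{r_x\gamma_x}\Big]\le2(1+\ell)\cdot\frac2L\int_{u_0}^{L}\frac{2u_0}{z}\,dz=O(\ell^3/L).\tag{6}$$

All these objects depend only on $s$, $j$ and the clocks of slabs not containing $x$. Given those data, $x\in S_0$ has probability $qe^{-s}\le e^{-L}/p$. So if, for each $x$, $F_x$ is a nonnegative function of those data, then

$$p\,\mathbb E\sum_{x\in S_0}F_x\le td\,\max_{x\in P}\mathbb EF_x.\tag{7}$$

For $x\in S_0$, being $x$-alive at time $s$ is the same as being alive at time $s$. If $u<0$, then $\Psi_j(s)>L^{23}$. Every point counted in $\Psi_j(s)$ lies in $S_0$, because $\{y\mid y_j\in J\}$ is a union of wide slabs of direction $j$. Hence $x$ is heavy. The points of $S_0$ that are not heavy therefore split into a set $X$ of exceptional points and a set $V_0$ of ordinary points.

By (5), (6) and (7), the expectations of $p|S_0|$, of $p|X|$ and of the left side of (c) are at most $td$, $O(d/\ell^3)$ and $O(c_0d/\ell)$, respectively. So the bounds on $|S_0|$ and $|X|$ fail with probability $o(1)$, and (c) fails with probability at most $1/4$ for a suitable $C_1$. The bound on $|U_0|$ holds with probability $1-o(1)$ by Lemma 1.

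For $x\in V_0$ we have $80\ell r_x\le\rho u\le L/512$, which implies (a). For $y$ as in (b), with shared direction $k\in G_x$,

$$\theta^*(x,y)\le\Psi_k(s)\le L^{26}e^{-\rho(s-\tau_k)}\le L^{26}e^{-\rho u}\le L^{26-80r_x}.$$

The last quantity exceeds $e^{-L}$, so it also bounds $\theta(x,y)$. ∎

We now fix $c_0=1/(256\,C_1)$. In Lemmas 3 and 4 we condition on $s,j,i$ and on the rings up to time $s$, and we assume that the conclusion of Lemma 2 holds. The later rings are fresh Poisson processes, and each point of $S_0$ lies in $S$ with probability $p$.

We first dispose of points with many twins. Start with $V_0$. As long as some remaining point $z$ has at least $L^{12}$ remaining twins, remove all of them and call them a *cluster* with *center* $z$. Let $V$ be the set that is left. Each point of $V$ has fewer than $L^{12}$ twins in $V$.

**Lemma 3.** *With probability $1-o(1)$ there is a set $Y\subseteq S_0$ with $|Y|\le d/L^6$ such that all but $d/100$ points of $S\setminus V$ are heavy or have a twin in $Y$.*

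*Proof.* There are at most $|S_0|/L^{12}\le L^5d$ clusters. For a center $z$, let $M_z$ count the rings in $(s,s+\sigma]$ of slabs containing $z$. Let $Y$ be the set of centers with $16^{M_z}\le L^3$. Since $M_z$ is Poisson with mean $\sigma$,

$$\mathbb P(z\in Y)\le L^3\,\mathbb E\,16^{-M_z}=L^3e^{-15\sigma/16}=L^{-12}.$$

Thus $\mathbb E|Y|\le d/L^7$.

Let $x$ belong to the cluster of $z$. Given $x\in S$, the variable $M_z$ is Poisson with mean $\sigma(1-\theta(x,z))\le\ell/16$. Hence

$$\mathbb P(z\notin Y\mid x\in S)\le L^{-3}\,\mathbb E[16^{M_z}\mid x\in S]\le L^{-3}e^{15\ell/16}\le L^{-2}.$$

The expected number of points of $S\setminus V$ that are not heavy and have no twin in $Y$ is therefore at most $p|X|+p|S_0|L^{-2}\le d/\ell+d/L$. Both claims follow from Markov's inequality. ∎

A *weighting* is a nonnegative function $\nu$ on the wide and narrow slabs of the free directions. The *weight of a direction* is the sum of $\nu$ over the slabs of that direction. The *load* of a point $x$ is $\sum_{T\ni x}\nu(T)$.

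**Lemma 4.** *With probability $1-o(1)$ there is a weighting, supported on narrow slabs, in which every direction has weight at most $1/2$ and all but $d/100$ points of $S\cap V$ have load at least $\ell$.*

*Proof.* *Step 1: weighted subsets of $V$.* Divide $V$ into classes according to $r=r_x$ and the power $g$ of $1/2$ with $g\le\gamma_x<2g$. Then $g\ge1/(4L)$, and there are at most $L$ classes. For a class $R$ and a narrow slab $T$ of direction $k$, put

$$R_T=\{x\in R\cap T\mid k\in G_x\}.$$

Call $R_T$ *large* if $|R_T|\ge2L^{13}$. Call $x\in V$ *poor* if, for more than half of the directions in $G_x$, the set $R_T$ of that direction containing $x$ is not large.

There are $d^2$ narrow slabs, so the sets $R_T$ that are not large have total size at most $2L^{14}d^2$. Each poor point lies in at least $d/(4L)$ of them. Hence at most $8L^{15}d$ points are poor, and in expectation at most $8d/L$ of these belong to $S$.

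An *edge* is a pair $f=(T,A)$, where $A$ is an $r$-element subset of a large set $R_T$ and $r,g$ are the parameters of $R$. Its direction is that of $T$. Define

$$\omega_f=\frac1{gd}\binom{|R_T|-1}{r-1}^{-1},\qquad \xi_f=\frac{p\,\mathbf 1_{\{A\subseteq S\}}}{\mathbb P(A\subseteq S)}.$$

For each $x$ in a large set $R_T$,

$$\sum_{A\ni x}\omega_{(T,A)}=\frac1{gd}.\tag{8}$$

*Step 2: correlations.* Let $\mu(A,A')$ be the number of wide slabs meeting both $A$ and $A'$, divided by $d$. Then

$$\mu(A,A')\le|A|,\qquad\mu(A,A')\le\sum_{y\in A,\,y'\in A'}\theta(y,y').$$

We have $\mathbb P(A\subseteq S)=e^{-\sigma\mu(A,A)}$, which for an edge is at least $e^{-L/100}$ by Lemma 2(a). Counting the slabs that meet $A\cup A'$ gives, for edges $f=(T,A)$ and $f'=(T',A')$,

$$\mathbb E\xi_f=p,\qquad\mathbb E\,\xi_f\xi_{f'}=p^2e^{\sigma\mu(A,A')}.\tag{9}$$

If $x\in A\cap A'$, it follows that

$$\mathbb E[\xi_f\mid x\in S]=1,\qquad\mathbb E[\xi_f\xi_{f'}\mid x\in S]=e^{\sigma(\mu(A,A')-1)}.\tag{10}$$

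Exactly $d$ wide slabs contain $x$, so in this case

$$0\le\mu(A,A')-1\le\sum_{y\in A\setminus\{x\},\ y'\in A'\setminus\{x\}}\theta(y,y').\tag{11}$$

Finally, no point of $V$ is heavy, and $\theta\le\theta^*+e^{-L}$. Every nonnegative vector $(b_y)_{y\in V}$ therefore satisfies

$$\sum_{y,y'\in V}b_yb_{y'}\theta(y,y')\le L^{23}\|b\|_\infty\|b\|_1+e^{-L}\|b\|_1^2.\tag{12}$$

*Step 3: the weights of the directions.* Let $Z_k=\sum_f\omega_f\xi_f$, summed over the edges of direction $k$. By (8) and Lemma 2(c),

$$\mathbb EZ_k\le\frac{2p}{d}\sum_{x\in V}\frac1{r_x\gamma_x}\le\frac{2C_1c_0}\ell=\frac1{128\ell}.$$

Let $b_y$ be the total $\omega$-weight of the edges of direction $k$ that contain $y$. By (8), $\|b\|_\infty\le4L/d$ and $\|b\|_1\le4L^{18}$. Using (9), (12) and $e^z-1\le ze^z$, we obtain

$$\operatorname{Var}Z_k\le\sigma e^{L/100}\sum_{y,y'}b_yb_{y'}\theta(y,y')\le16\sigma e^{L/100}\big(L^{42}/d+L^{36}e^{-L}\big)\le e^{-L/2}.$$

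Chebyshev's inequality gives

$$\mathbb P\big(Z_k>1/(64\ell)\big)\le e^{-L/3}.\tag{13}$$

Call $k$ *usable* if it is free and $Z_k\le1/(64\ell)$. Set

$$\nu(T)=32\ell\sum_{A}\omega_{(T,A)}\,\xi_{(T,A)}$$

for the narrow slabs of usable directions, and $\nu=0$ elsewhere. Every direction then has weight at most $1/2$.

*Step 4: the loads.* Fix $x\in V$ that is not poor, with class parameters $r$ and $g$. Let $\mathcal E$ be the set of edges $(T,A)$ such that $x\in A$, the direction is not in $U_0$, and $A$ contains no twin of $x$ other than $x$.

The point $x$ lies in a large set $R_T$ for at least $\gamma_xd/2-d/L^2\ge gd/4$ directions outside $U_0$. In each of them, the proportion of the $r$-subsets through $x$ that contain another twin of $x$ is at most $(r-1)L^{12}/(2L^{13}-1)\le1/2$. Together with (8) and $|G_x|<2gd$, this gives

$$\frac18\le\sum_{f\in\mathcal E}\omega_f\le2.$$

Let $\Lambda=\sum_{f\in\mathcal E}\omega_f\xi_f$. By (10), $\mathbb E[\Lambda\mid x\in S]\ge1/8$.

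Now let $b_x=0$ and, for $y\ne x$, let $b_y$ be the total $\omega$-weight of the edges in $\mathcal E$ that contain $y$. Then $\|b\|_1\le2r\le2L$. If $b_y>0$, then Lemma 2(b) applies to $y$. Since $x$ and $y$ share a narrow slab in at most $d\,\theta(x,y)$ directions, (8) gives

$$b_y\le\theta(x,y)/g\le4L^{27-80r}.$$

By (10), (11), (12) and Lemma 2(a),

$$\operatorname{Var}(\Lambda\mid x\in S)\le\sigma L^{16r}\sum_{y,y'}b_yb_{y'}\theta(y,y')\le\sigma L^{16r}\big(8L^{51-80r}+4L^2e^{-L}\big)\le L^{-3}.$$

Hence $\mathbb P(\Lambda<1/16\mid x\in S)\le256L^{-3}$.

Let $\Lambda'$ be the part of $\Lambda$ that comes from directions that are not usable. Consider $(T,A)\in\mathcal E$ of direction $k$. Conditioning on $A\subseteq S$ silences some clocks during $(s,s+\sigma]$ and changes nothing else. Since $k\notin U_0$, the conditional probability that $k$ is not free is at most $L^{-3}$. By (13), the conditional probability of $Z_k>1/(64\ell)$ is at most $e^{-L/3}e^{L/100}\le L^{-3}$. Therefore

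$$\mathbb E[\Lambda'\mid x\in S]=\sum_{(T,A)\in\mathcal E}\omega_{(T,A)}\,\mathbb P(\text{the direction of $T$ is not usable}\mid A\subseteq S)\le4L^{-3},$$

and so $\mathbb P(\Lambda'>1/32\mid x\in S)\le128L^{-3}$.

The load of $x$ is at least $32\ell(\Lambda-\Lambda')$. Given $x\in S$, it is thus at least $\ell$ with probability at least $1-384L^{-3}$. Including the poor points, the expected number of points of $S\cap V$ with load below $\ell$ is at most

$$8d/L+384L^{-3}p|S_0|=O(d/L).$$

Markov's inequality completes the proof. ∎

*Proof of Proposition 1.* With probability at least $1/2-o(1)$ the conclusions of all four lemmas hold. Fix such an outcome.

For a nonempty set $W\subseteq P$, define a weighting on the wide slabs of the free directions by

$$\nu_W(T)=L^{-5}\,|T\cap W|/|W|,$$

and let $\nu_\emptyset=0$. Each direction has weight at most $L^{-5}$. By Lemma 1(b), for nonempty $W$ the load of $x\in P$ is at least

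$$\frac{d}{2L^5|W|}\sum_{y\in W}\theta^*(x,y).$$

For $W=S_0$ and heavy $x$, this is at least $L/2$. For $W=Y$ and $x$ with a twin in $Y$, it is at least $L/4$.

Add $\nu_{S_0}$ and $\nu_Y$ to the weighting of Lemma 4 and call the sum $\nu$. Every direction has weight at most $3/5$, and all but $d/50$ points of $S$ have load at least $\ell$.

Independently in each free direction, select at most one slab, choosing $T$ with probability $\nu(T)$. Each of the following events has probability $1-o(1)$.

1. At most $d/100$ points of $S$ with load at least $\ell$ lie in no selected slab. Indeed, each such point is missed with probability at most $e^{-\ell}=1/L$, and $|S|\le Ld/\ell$.
2. At most $7d/10$ slabs are selected. This follows from Chebyshev's inequality.
3. The selected wide slabs have total width at most $1$. Their expected total width is at most $2L^{-5}d/Q=2/L$.

Fix a selection with these properties and delete its slabs from $B_0$. The selected narrow slabs also have total width at most $1$. Since $1-w\ge e^{-2w}$ for $0\le w\le1/2$, we obtain a box of volume at least $e^{-L-3}e^{-4}$.

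This box contains at most $d/100+d/50+d/100=d/25$ points of $P$. Its side is still $\mathbb T$ in at least $3d/10-d/L^2\ge d/25$ directions. Give each remaining point $x$ its own such direction $k$, and replace that side by $\mathbb T\setminus\{x_k\}$. The volume does not change, and the box now misses $P$. ∎

*Proof of Theorem 1.* Let $K=\min\{d,n/d\}$. If $K$ is below an absolute constant, the claim follows from (3). So assume that $K$ is large, and put $L=\lfloor\frac13\log K\rfloor$. Let $d'$ be the largest multiple of $L^4$ smaller than $d$. Then $d'\ge d/2\ge e^{2L}$, and

$$n':=t\,d'e^L\le Kd\le n.$$

Given $n$ points, averaging provides an arc of length $n'/n$ that contains the last coordinate of at most $n'$ of them. Project these points onto the first $d'$ coordinates and apply Proposition 1. Take the product of the resulting box with the arc, and with $\mathbb T$ in the other coordinates. This box misses all $n$ points, and its volume is at least

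$$\frac{n'}n\,e^{-L-7}\ge\frac{td}{2e^7n}\ge c\,\frac dn\,\varphi(K).\qquad∎$$

**Remark 1.** The proof loses a factor $\ell$, which is of order $\log\log K$, in four places. Two losses occur in the averages of $1/h$ and $1/u$ in (6). The third comes from the length $\sigma$ of the last time interval, which limits $r_x$ to order $u/\ell$. The fourth is the load $\ell$ needed for the random selection. We have not tried to optimize the numerical constants.

*Proof of Corollary 1.* Here $d^\alpha\le K\le d$, so $\varphi(K)\ge\alpha\log d/(\log\log d)^4$. The upper bound follows from (2), because $\log\log(n/d)\le\log d$. For the last claim, note that $\log(2n)\le2\beta\log d$. ∎

*Proof of Corollary 2.* Let $n=N_{\mathcal B_{\rm per}}(\varepsilon,d)$. By (3), $n/d\ge\varepsilon^{-1}\ge16$. The function $\varphi$ is positive and continuous on $[16,\infty)$ and eventually increasing. Hence $\varphi(K)\ge c'\varphi(K')$ for all $K\ge K'\ge16$, with an absolute constant $c'>0$. Theorem 1 now gives

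$$\varepsilon\ge cc'\,\frac dn\,\varphi\big(\min\{d,\varepsilon^{-1}\}\big),$$

which is the claim. ∎

## 3 Conclusion

For $d^{1+\alpha}\le n\le d^\beta$ with $\alpha,\beta>0$ fixed, no arrangement of $n$ points on the torus improves the $\delta$-cover estimate (1) by more than a factor $O((\log\log d)^4)$. In that range the general $\delta$-cover theorem of [15] is therefore nearly sharp for periodic boxes. For fixed small $\varepsilon$ and every $d\ge1/\varepsilon$, Ullrich's bound $d/\varepsilon$ is too small by a factor of at least $(\log\varepsilon^{-1})^{1-o(1)}$. We do not know whether the factor $(\log\log K)^4$ can be removed from Theorem 1.
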